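\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\fd}{f^\delta}
\newcommand{\Rn}{\mathcal{R}_n^p}
\newcommand{\Fn}{\mathcal{F}_n^p}
\newcommand{\Fp}{\mathcal{F}^p}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{A Comparison Approach for Derivative Free\\ Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pontow and Scherzer that total variation and Sobolev denoising are $\Gamma$-limits of denoising methods with a double integral regularization term, and that the minimizers converge. The proof rests on one elementary inequality: up to a factor tending to one, the double integrals dominate an average of difference quotients at any fixed scale. It takes the place of the $\Gamma$-convergence, relaxation and compactness theorems used in the original argument. All exponents $1\le p<\infty$ and all square integrable data are covered.
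\end{abstract}

\section{Introduction}

Let $\fd\in L^2(\Omega)$ be a noisy image and let $\alpha>0$. A standard way to remove the noise is to minimize
\[
 \Fp(g):=\frac12\int_\Omega (g-\fd)^2\,dx+\alpha\,\cJ(g).
\]
For $p=1$ the regularization term $\cJ(g)$ is the total variation $|Dg|(\Omega)$, which gives the model of Rudin, Osher and Fatemi \cite{ROF}. For $1<p<\infty$ it is $\int_\Omega|\nabla g|^p\,dx$.

Bourgain, Brezis and Mironescu \cite{BBM} and D\'avila \cite{Dav} showed that a constant multiple $K_{p,N}\cJ(g)$ of this term is the limit of the derivative free expressions
\[
 \Rn(g):=\int_\Omega\int_\Omega\frac{|g(x)-g(y)|^p}{|x-y|^p}\,\varphi_n(x-y)\,dx\,dy .
\]
In this paper the kernels $\varphi_n$ are non-negative, radial and radially non-increasing, and satisfy\footnote{In \cite{PS} the first integral is printed over $\Omega$. The proofs and examples there use the normalization over $\R^N$.}
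\begin{equation}\label{eq:kernel}
 \int_{\R^N}\varphi_n\,dh=1,\qquad
 \lim_{n\to\infty}\int_{|h|>\ve}\varphi_n\,dh=0\quad\text{for all }\ve>0 .
\end{equation}
Under these assumptions Pontow and Scherzer \cite{PS} studied the functionals
\[
 \Fn(g):=\frac12\int_\Omega (g-\fd)^2\,dx+\frac{\alpha}{K_{p,N}}\,\Rn(g);
\]
see Aubert and Kornprobst \cite{AK} for closely related work. Their main result \cite[Proposition~4, Theorem~7, Corollary~8]{PS} says that each $\Fn$ has a unique minimizer $f_n$, that $\Fn$ $\Gamma$-converges to $\Fp$ in $L^1(\Omega)$, and that a subsequence of $(f_n)$ converges in $L^p(\Omega)$ to the unique minimizer of $\Fp$. We prove all of this below. The proof allows Lipschitz instead of $C^1$ boundaries, and it gives convergence of the whole sequence, in both $L^p(\Omega)$ and $L^2(\Omega)$.

The existing route has two substantial parts. The first is the lower bound in the $\Gamma$-limit, which \cite{PS} obtains from a theorem of Ponce \cite{PonG} and a relaxation theorem. The usual direct proof follows an idea of E.~Stein reported in \cite{Bre}. One mollifies the sequence on a subdomain, applies Jensen's inequality, computes the limit for smooth functions, and then removes the mollification and exhausts the domain. A recent version is \cite[Section~4]{LW}; for more general kernels see \cite{Fog,GS}. The second part is strong compactness of sequences with bounded energy. It is proved with the Riesz--Fr\'echet--Kolmogorov criterion, together with an extension of the sequence across the boundary \cite{BBM} or a separate estimate near the boundary \cite{PonP}.

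We replace both parts by a comparison of $\Rn$ with a functional $\cG_r$ that does not depend on $n$ (Lemma~\ref{le:comp}). The lower bound then follows from Fatou's lemma, without smoothing or subdomains. No strong compactness theorem is needed either. The quadratic fidelity term turns weak convergence of the minimizers into $L^2$-convergence, and for $p>2$ the same functional $\cG_r$ controls their large values.

The closest antecedent of Lemma~\ref{le:comp} lies in the compactness proof of \cite{BBM}, where subdivision of increments and monotonicity of the kernel are used to compare two scales up to a fixed constant. Comparison along integer multiples of a scale also occurs in Gobbino \cite{Gob}. Our observation is that the constant can be made to tend to one, and that the comparison holds up to the boundary if only segments inside $\Omega$ are counted. It then yields the sharp lower bound as well. The other ingredients are known, and we include their proofs. The upper bound in Lemma~\ref{le:bounds} is the extension argument of \cite{BBM,Dav}. The duality step in that lemma is the classical difference quotient criterion, used in this context in \cite[Proposition~3.3]{LW}. The passage from weak to strong $L^2$-convergence is standard in the theory of Mosco convergence \cite{Att}. The numerical schemes of \cite{PS} are not revisited here.

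\bigskip\noindent\textbf{Notations.}
Throughout, $1\le p<\infty$ is fixed, $p^*$ is its dual index, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. We write $\cL$ for Lebesgue measure, $B_r$ for the open ball of radius $r$ about the origin, and $\hat h:=h/|h|$. The constant $K=K_{p,N}>0$ is the mean of $|\langle e,\sigma\rangle|^p$ over $\sigma\in S^{N-1}$, where $e$ is any unit vector. The fidelity term is $\cS(g):=\frac12\|g-\fd\|_2^2$. All functionals are defined on $L^1(\Omega)$ and take values in $[0,\infty]$.

For an open set $U$ let $X(U):=W^{1,p}(U)$ if $p>1$ and $X(U):=BV(U)$ if $p=1$. For $g\in X(U)$ and a Borel set $A\subset U$ let $\cJ(g;A)$ be $\int_A|\nabla g|^p\,dx$ or $|Dg|(A)$, respectively. Thus $\cJ(g)=\cJ(g;\Omega)$ on $X(\Omega)$, and $\cJ(g):=\infty$ otherwise. For $g\in L^p(U)$ and a unit vector $\sigma$ put
\[
 \|\partial_\sigma g\|_{p,U}:=\sup\Big\{\int_U g\,\partial_\sigma\psi\,dx\;:\;\psi\in C_c^\infty(U),\ \|\psi\|_{L^{p^*}(U)}\le1\Big\}.
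\]
This is finite exactly when the distribution $\partial_\sigma g$ is an $L^p$-function ($p>1$) or a finite measure ($p=1$), and it is then the norm of $\partial_\sigma g$. If $g\in X(U)$ and $w\ge0$ is radial with integral one, Fubini's theorem gives
\begin{equation}\label{eq:avg}
 \int_{\R^N}\|\partial_{\hat h}g\|_{p,U}^p\,w(h)\,dh=K\cJ(g;U).
\end{equation}
For $p=1$ one uses here that $Dg=\nu|Dg|$ with $|\nu|=1$, so that $|\partial_\sigma g|=|\langle\nu,\sigma\rangle|\,|Dg|$.

The set $\Omega\subset\R^N$, $N\ge1$, is bounded and open with Lipschitz boundary. It need not be connected. The boundary enters only through two textbook facts.
\begin{itemize}
\item[(C)] Each point of $\Omega$ is the vertex of a finite cone that lies in $\Omega$ and is congruent to a fixed one \cite[Chapter~4]{AF}. Hence there are $\theta,r_0>0$ such that for $x\in\Omega$ and $0<r\le r_0$ the set
\[
 V_r(x):=\{h\in B_r:\ [x,x+h]\subset\Omega\}
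\]
has measure at least $\theta\cL(B_r)$. Here $[x,y]$ denotes the closed segment.
\item[(E)] Each $g\in X(\Omega)$ has an extension $u\in X(\R^N)$ with $\cJ(u;\partial\Omega)=0$ \cite[Definition~3.20, Proposition~3.21]{AFP}.
\end{itemize}

\section{Variational Analysis}

For $h\ne0$ let $\Omega_h:=\{x:[x,x+h]\subset\Omega\}$. For $g\in L^1(\Omega)$ and $r>0$ define
\[
 E(g,h):=\int_{\Omega_h}\frac{|g(x+h)-g(x)|^p}{|h|^p}\,dx,
 \qquad
 \cG_r(g):=\frac1{\cL(B_r)}\int_{B_r}E(g,h)\,dh .
\]
The first lemma is the comparison on which the paper rests.

\begin{lemma}\label{le:comp}
For every $r>0$ there are numbers $c_n(r)>0$ with $\lim_{n\to\infty}c_n(r)=1$ such that
\[
 c_n(r)\,\cG_r(g)\le\Rn(g)\qquad\text{for all $n$ and all }g\in L^1(\Omega).
\]
\end{lemma}

\begin{proof}
Let $k$ be a positive integer. If $x\in\Omega_{kh}$, then $x+jh\in\Omega_h$ for $0\le j<k$, and by convexity
\[
 \frac{|g(x+kh)-g(x)|^p}{|kh|^p}\le\frac1k\sum_{j=0}^{k-1}\frac{|g(x+jh+h)-g(x+jh)|^p}{|h|^p}.
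\]
Integration in $x$ gives $E(g,kh)\le E(g,h)$. Hence $\cG_{ks}(g)\le\cG_s(g)$ for all $s>0$.

Now let $0<s\le\ve$, and choose $k$ with $r\le ks\le r+\ve$. Since $B_r\subset B_{ks}$,
\[
 \cG_r(g)\le(ks/r)^N\cG_{ks}(g)\le(1+\ve/r)^N\cG_s(g).
\]
In other words, every ball $A\subset B_\ve$ centred at the origin satisfies
\[
 (1+\ve/r)^{-N}\cL(A)\,\cG_r(g)\le\int_A E(g,h)\,dh .
\]
Up to a null set, each level set $\{h\in B_\ve:\varphi_n(h)>t\}$ is empty or such a ball. We insert these sets and integrate over $t>0$ to obtain
\[
 (1+\ve/r)^{-N}\Big(\int_{B_\ve}\varphi_n\,dh\Big)\,\cG_r(g)
 \le\int_{B_\ve}E(g,h)\,\varphi_n(h)\,dh\le\Rn(g).
\]
Let $c_n(r)$ be the supremum over $\ve>0$ of the factor in front of $\cG_r(g)$. By \eqref{eq:kernel} we have $0<c_n(r)\le1$ and $\liminf_n c_n(r)\ge(1+\ve/r)^{-N}$ for every $\ve>0$. Thus $c_n(r)\to1$.
\end{proof}

\begin{lemma}\label{le:lsc}
The functionals $\cS$, $\Rn$ and $\cG_r$ are convex and weakly lower semicontinuous on $L^1(\Omega)$.
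\end{lemma}

\begin{proof}
Each of them is the integral of a non-negative, continuous and convex function of $g(x)$ or of $g(x)-g(y)$. So they are convex. Fatou's lemma, applied along almost everywhere convergent subsequences, shows that they are lower semicontinuous in norm. Their sublevel sets are therefore closed and convex, hence weakly closed.
\end{proof}

Next we show that $\cG_r$ controls the large values of a function. Let $T_Mg:=\max(-M,\min(g,M))$ be the truncation of $g$ at height $M$.

\begin{lemma}\label{le:trunc}
Let $g\in L^1(\Omega)$, $0<r\le r_0$ and $M\ge\|g\|_1/(\theta\cL(B_r))$. Then
\[
 \|g-T_Mg\|_p^p\le\frac{r^p}{\theta}\,\cG_r(g).
\]
In particular, $g\in L^p(\Omega)$ if $\cG_r(g)<\infty$.
\end{lemma}

\begin{proof}
Fix $x\in\Omega$ and average the inequality $|g(x)|\le|g(x+h)|+|g(x+h)-g(x)|$ over $h\in V_r(x)$. By (C) the first term on the right has average at most $M$. Jensen's inequality, (C) and $|h|<r$ then give
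\[
 (|g(x)|-M)_+^p\le\frac{r^p}{\theta\cL(B_r)}\int_{V_r(x)}\frac{|g(x+h)-g(x)|^p}{|h|^p}\,dh .
\]
Integrate over $x\in\Omega$, noting that $h\in V_r(x)$ means $h\in B_r$ and $x\in\Omega_h$.
\end{proof}

The last lemma identifies the limit. It concerns only one fixed function.

\begin{lemma}\label{le:bounds}
For every $g\in L^1(\Omega)$,
\[
 \limsup_{n\to\infty}\Rn(g)\le K\cJ(g)\le\sup_{r>0}\cG_r(g).
\]
\end{lemma}

\begin{proof}
For the first inequality we may assume $g\in X(\Omega)$. Let $u$ be an extension as in (E), and let $U_\ve:=\Omega+B_\ve$. For $0<|h|<\ve$,
\[
 \int_\Omega\frac{|u(x+h)-u(x)|^p}{|h|^p}\,dx\le\|\partial_{\hat h}u\|_{p,U_{2\ve}}^p .
\]
For smooth $u$ this holds even with $U_\ve$, by the fundamental theorem of calculus and Jensen's inequality. The general case follows by mollifying $u$ at scales below $\ve$. For $|h|\ge\ve$ the left side is at most $C_\ve:=(2\|u\|_{L^p(\R^N)}/\ve)^p$. We integrate against $\varphi_n(h)$ and use \eqref{eq:avg}:
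\[
 \Rn(g)\le K\cJ(u;U_{2\ve})+C_\ve\int_{|h|\ge\ve}\varphi_n\,dh .
\]
Let $n\to\infty$ and then $\ve\to0$. The right side tends to $K\cJ(u;\overline\Omega)=K\cJ(g)$.

For the second inequality we may assume that $L:=\sup_r\cG_r(g)$ is finite. Then $g\in L^p(\Omega)$ by Lemma~\ref{le:trunc}. Let $|\sigma|=1$ and $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|_{p^*}\le1$. For small $t>0$ the support of $\psi$ lies in $\Omega_{t\sigma}$, and H\"older's inequality gives
\[
 \int_\Omega g(x)\,\frac{\psi(x)-\psi(x-t\sigma)}{t}\,dx
 =\int_{\Omega_{t\sigma}}\frac{g(x)-g(x+t\sigma)}{t}\,\psi(x)\,dx
 \le E(g,t\sigma)^{1/p}.
\]
Hence $\|\partial_\sigma g\|_{p,\Omega}^p\le\liminf_{t\to0^+}E(g,t\sigma)$. Since $\cG_r(g)$ is the mean of $E(g,rh)$ over $h\in B_1$, Fatou's lemma yields
\[
 \frac1{\cL(B_1)}\int_{B_1}\|\partial_{\hat h}g\|_{p,\Omega}^p\,dh\le\liminf_{r\to0}\cG_r(g)\le L .
\]
The integrand is therefore finite for almost every direction, and in particular for $N$ linearly independent ones. So $g\in X(\Omega)$, and by \eqref{eq:avg} the left side equals $K\cJ(g)$.
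\end{proof}

We turn to the denoising functionals, first for fixed $n$.

\begin{proposition}\label{pr:exist}
Let $1\le p<\infty$, $\alpha>0$ and $\fd\in L^2(\Omega)$.
\begin{enumerate}
\item There is exactly one minimizer $f_n$ of $\Fn$ over $L^1(\Omega)$.
\item For all $n$ we have $\|f_n\|_2\le2\|\fd\|_2$ and $\Rn(f_n)\le C:=\frac{K}{2\alpha}\|\fd\|_2^2$.
\item The function $f_n$ lies in $L^p(\Omega)$ and has the same mean value as $\fd$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every $g$ with $\Fn(g)\le\Fn(0)=\frac12\|\fd\|_2^2$ satisfies the two bounds of the second assertion. So some minimizing sequence converges weakly in $L^2(\Omega)$, hence weakly in $L^1(\Omega)$, and its limit is a minimizer by Lemma~\ref{le:lsc}. It is unique because $\Rn$ is convex and $\cS$ is strictly convex on $L^2(\Omega)$. Lemmas~\ref{le:comp} and~\ref{le:trunc} give $f_n\in L^p(\Omega)$. Finally, adding a constant does not change $\Rn$. Thus $a\mapsto\cS(f_n+a)$ is minimal at $a=0$, which means that $\int_\Omega(f_n-\fd)\,dx=0$.
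\end{proof}

By definition, $\Fn$ $\Gamma$-converges to $\Fp$ in $L^1(\Omega)$ if, for each $g\in L^1(\Omega)$, all sequences $g_n\to g$ in $L^1(\Omega)$ satisfy $\Fp(g)\le\liminf_n\Fn(g_n)$, and at least one of them satisfies $\Fn(g_n)\to\Fp(g)$. We obtain slightly more.

\begin{theorem}\label{th:main}
For every $1\le p<\infty$ the functionals $\Fn$ $\Gamma$-converge to $\Fp$ in $L^1(\Omega)$. More precisely, for each $g\in L^1(\Omega)$:
\begin{enumerate}
\item $\Fp(g)\le\liminf_n\Fn(g_n)$ whenever $g_n\rightharpoonup g$ weakly in $L^1(\Omega)$;
\item $\Fp(g)=\lim_n\Fn(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_n\rightharpoonup g$. For every $r>0$, Lemmas~\ref{le:lsc} and~\ref{le:comp} give
\[
 \cG_r(g)\le\liminf_{n\to\infty}\cG_r(g_n)\le\liminf_{n\to\infty}\Rn(g_n).
\]
Taking the supremum over $r$ and using Lemma~\ref{le:bounds}, we get
\begin{equation}\label{eq:liminf}
 K\cJ(g)\le\liminf_{n\to\infty}\Rn(g_n).
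\end{equation}
The first assertion follows since $\cS$ is weakly lower semicontinuous. For $g_n=g$, \eqref{eq:liminf} and Lemma~\ref{le:bounds} show that $\Rn(g)\to K\cJ(g)$. This gives the second assertion.
\end{proof}

\begin{corollary}\label{co:min}
For every $1\le p<\infty$ the functional $\Fp$ has exactly one minimizer $f$ over $L^1(\Omega)$. It lies in $L^2(\Omega)\cap W^{1,p}(\Omega)$ if $p>1$ and in $L^2(\Omega)\cap BV(\Omega)$ if $p=1$, and it has the same mean value as $\fd$. The whole sequence $(f_n)$ converges to $f$ in $L^2(\Omega)$ and in $L^p(\Omega)$, and $\Fn(f_n)\to\Fp(f)$.
\end{corollary}

\begin{proof}
The sequence $(f_n)$ is bounded in $L^2(\Omega)$. Let $f$ be the weak limit of a subsequence. Subsequences of $(\varphi_n)$ again satisfy \eqref{eq:kernel}, so Theorem~\ref{th:main} applies along this subsequence. For every $g\in L^1(\Omega)$ it gives
\[
 \Fp(f)\le\liminf_n\Fn(f_n)\le\limsup_n\Fn(f_n)\le\lim_n\Fn(g)=\Fp(g).
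\]
Thus $f$ minimizes $\Fp$. As $\Fp(f)\le\Fp(0)<\infty$, it lies in $L^2(\Omega)\cap X(\Omega)$, and by strict convexity it is the only minimizer. Consequently the whole sequence converges weakly to $f$, and $f$ inherits its mean value. The choice $g=f$ shows that $\Fn(f_n)\to\Fp(f)$. Together with \eqref{eq:liminf} this gives
\[
 \limsup_n\cS(f_n)=\Fp(f)-\frac\alpha K\liminf_n\Rn(f_n)\le\cS(f).
\]
So $f_n-\fd\rightharpoonup f-\fd$ in $L^2(\Omega)$ and $\limsup_n\|f_n-\fd\|_2\le\|f-\fd\|_2$. Hence $f_n\to f$ in $L^2(\Omega)$, which finishes the proof for $p\le2$.

Let $p>2$ and fix $0<r\le r_0$. By Lemma~\ref{le:comp} and Proposition~\ref{pr:exist} we have $\limsup_n\cG_r(f_n)\le C$, and so $\cG_r(f)\le C$ by Lemma~\ref{le:lsc}. Since $(f_n)$ is bounded in $L^1(\Omega)$, one value of $M$ is admissible in Lemma~\ref{le:trunc} for $f$ and for all $f_n$. The truncations converge, because
\[
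 \|T_Mf_n-T_Mf\|_p^p\le(2M)^{p-2}\|f_n-f\|_2^2\to0 .
\]
Lemma~\ref{le:trunc} and the triangle inequality therefore give
\[
 \limsup_n\|f_n-f\|_p\le2r\,(C/\theta)^{1/p}.
\]
Now let $r\to0$.
\end{proof}

\begin{remark}
The fidelity term is not continuous on $L^1(\Omega)$. To pass from the $\Gamma$-limit of $\Rn$ to that of $\Fn$ one therefore needs a recovery sequence that serves both summands, a point left implicit in \cite{PS}. By Theorem~\ref{th:main} the constant sequence does so. The underlying formula $\Rn(g)\to K\cJ(g)$ of \cite{BBM,Dav} was not assumed above; it follows from Lemmas~\ref{le:comp} and~\ref{le:bounds}. The monotonicity of the kernels, which is a hypothesis of \cite{PS}, is used in Lemma~\ref{le:comp}. We do not recover the results of \cite{PonG} for more general kernels and integrands.
\end{remark}

\end{document}
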